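# Removing time acceleration from the offline evaluation of contextual bandit algorithms via a signed bootstrap

Claude

*Autonomous unpublished manuscript*

## Abstract

A news recommender faces an environment that is static only over short windows. When a window of $T$ uniformly logged records with $K$ items is replayed, a learning algorithm takes only about $T/K$ steps. Nicol, Mary and Preux called this *time acceleration*. They argued that more data cannot cure it, because the new data belong to other windows, and they proposed a bootstrap whose guarantees cover fixed policies.

We determine when time acceleration can be cured. Given $M$ windows with arbitrary, unrelated environments over $d$ contexts, a jittered bootstrap with signed weights estimates the average performance of *any* learning algorithm at the full horizon. For long windows its error is $M^{-1/(2K)}$ up to powers of $\log M$, and no evaluator has a better exponent. More generally, with $n\le T$ records per window, constant accuracy is possible when $\min(\log M,n)$ exceeds the order of $dKT/n$ by a factor $\log K$. It is impossible below that order, provided $KT/n$ and $T/(dK)$ exceed absolute constants. Thus about $\sqrt{dKT}$ records per window suffice when windows are plentiful, whereas replay needs $KT$.

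## 1. Introduction

Many websites recommend items that live for a few hours, such as headlines, flash sales and new videos. Their appeal has to be learned while they are on display, which is the job of a contextual bandit algorithm. Before deploying such an algorithm, one would like to know its click-through rate (CTR) from past logs.

Nicol et al. (2014) identified the main obstacle. The replay method keeps one record in $K$, so the replayed algorithm sees the world change $K$ times too fast. Logging for longer adds new windows without lengthening any of them. Their remedy, Bootstrapped Replay on Expanded Data (BRED), resamples each window $K$-fold and jitters the copies. It improves on replay in their experiments, but their analysis assumes that the algorithm does not learn.

This leaves their central question open. *Can many short windows tell us how a learning algorithm performs over a long one, and how many does it take?* We answer it with no assumption on the learning rule and no link between the windows. Write $\rho=KT/n$ for the acceleration factor when each window has $n$ records.

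1. **Time acceleration can be removed** (Theorem 1). One explicit evaluator, which runs the algorithm once per window, has error at most $\varepsilon$ as soon as
$$\min(\log M,\,n)\ \ge\ C\rho\,\big(d\log K+\log(1/\varepsilon)\big),$$
where $C$ is an absolute constant. For $n=T$, the required number of windows does not depend on $T$.
2. **The exact exponent is $1/(2\rho)$** (Theorem 2). For long windows the minimax error is $M^{-1/(2\rho)}$ up to powers of $\log M$. The lower bound already holds for the rule "try an item, then keep it or drop it".
3. **Both data requirements are necessary** (Theorem 3). If $\min(\log M,n)$ is below a small multiple of $\rho d$, some algorithm cannot be evaluated to constant accuracy. This requires only that $\rho$ and $T/(dK)$ exceed absolute constants.

## 2. Background and notations

### 2.1. Contextual bandits

There are $K\ge2$ actions and a set $\mathcal X$ of $d\ge1$ contexts, for instance user segments. An environment $\mathcal D$ is a law on pairs $(x,\vec r)\in\mathcal X\times\{0,1\}^K$.

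An algorithm $A$ maps a random seed and a history of triplets $(x,a,r)$ to a policy $\pi:\mathcal X\to\{1,\dots,K\}$. At each step a fresh pair is drawn from $\mathcal D$, and $(x,\pi(x),\vec r[\pi(x)])$ is appended to the history. We write $g_A(T,\mathcal D)$ for the expected number of clicks in $T$ steps, divided by $T$.

### 2.2. Evaluation over many windows

There are $M$ windows, with unknown and arbitrary environments $\mathcal D_1,\dots,\mathcal D_M$. The algorithm starts afresh in each window and runs for $T$ steps. The quantity to estimate is
$$\bar g=\frac1M\sum_{i=1}^M g_A(T,\mathcal D_i).$$

The dataset $S_i$ of window $i$ holds $n\le T$ independent triplets, logged in $\mathcal D_i$ with uniformly random actions. The datasets are independent. The acceleration factor is $\rho=KT/n\ge K$, and the setting of Nicol et al. is $n=T$. The minimax error is
$$\mathcal R=\sup_A\ \inf_{\hat g}\ \sup_{\mathcal D_1,\dots,\mathcal D_M}\big(\mathbb E(\hat g-\bar g)^2\big)^{1/2},$$
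where the evaluator $\hat g$ may be randomized and may depend on $A$ in any way.

Throughout, $\xi$ is a standard real Gaussian and $Z$ is a standard complex Gaussian, with $\mathbb E|Z|^2=1$.

## 3. Time acceleration and existing methodologies

Replay (Langford et al., 2008; Li et al., 2011) needs about $KT$ records to simulate $T$ steps. Later evaluators obtain longer histories by accepting some bias (Dudík et al., 2012) or by queuing unused records (Mandel et al., 2016). Praharaj et al. (2026) fit a simulator and give confidence intervals for an arbitrary algorithm, valid as the log grows with $T$ fixed. For $n=T$, importance weighting of whole trajectories (Precup et al., 2000) is unbiased, but its weights have second moment up to $K^T$.

Averaging replay or BRED over windows leaves their bias intact, as the following example shows. Let $\mathcal D_t$ have a single context. Action 1 has CTR $\frac12+\frac t{2\sqrt T}$, clipped to $[0,1]$, and the other actions are never clicked. The *trial algorithm* $A_\eta$ plays action 1 for $\lfloor(1-\eta)T\rfloor$ steps. It keeps this action if more than half of those steps gave a click, and otherwise moves to action 2. By the central limit theorem,
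$$g_{A_\eta}(T,\mathcal D_t)\longrightarrow\frac{1-\eta}2+\frac\eta2\Pr\Big(t+\frac\xi{\sqrt{1-\eta}}>0\Big).\tag{1}$$

Take $n=T$, $\eta=1/4$, and $t=1$ in every window.

- The true value tends to $\frac38+\frac18\Pr\big(\xi<(4/3)^{-1/2}\big)$.
- Replay stops before the trial ends, so its output tends to $\frac12$.
- BRED effectively replaces $t$ by $t+\sqrt K\xi$, so its mean tends to $\frac38+\frac18\Pr\big(\xi<(K+4/3)^{-1/2}\big)$.

The closest positive results come from outside the bandit literature. Orlitsky et al. (2016) predict the number of unseen species in a sample larger by a logarithmic factor. Polyanskiy and Wu (2019) express the minimax error for averages such as $\bar g$ as a modulus of continuity. They compute it for the species problem by complex analysis, following Polyanskiy et al. (2017), and we also use analytic continuation. Vinayak et al. (2019) estimate a population of coins from a few tosses of each.

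For exchangeable bits, Bogdanov et al. (2019) show that marginals of size about $\sqrt T$ nearly determine marginals of size $T$. Williamson (2026) gives a robust version, with losses polynomial in the length of the string. This is the one-coin form of our square-root threshold.

In these works the larger experiment is fixed in advance. A bandit algorithm chooses which of $dK$ coins to toss according to what it has seen. Extrapolating every coin to the full horizon by our method would put $dK$ in place of $d\log K$ in result 1. Lemma 2 avoids this loss by charging only for the tosses that are made.

## 4. Signed Bootstrap with Jitter Extrapolation

BRED uses jitter to blur duplicated records. We treat the jitter variance $s$ as a complex variable. The performance of $A$ in a jittered environment turns out to be an analytic function of $s$. We estimate it on a vertical line of the complex plane and return to $s=0$ by Cauchy's formula. Adding noise in order to extrapolate it away is the principle of SIMEX (Cook and Stefanski, 1994).

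Fix $\eta\in(0,\frac12]$ and set
$$m=\frac{(1-\eta)n}K,\quad \bar\tau=(1+\eta)T,\quad \alpha=\frac{1-\eta}{2\bar\tau},\quad \beta=\frac{1+\eta}{2m},\quad \gamma=\frac{2\bar\tau}{\eta K},\quad p=10dK+1,$$
$$\theta=\frac\alpha\beta=\frac1\rho\Big(\frac{1-\eta}{1+\eta}\Big)^2,\qquad \delta=M^{-1/2}+e^{-\eta^2n/2}.$$

**A game in continuous time.** A *cell* is a triplet $c=(x,a,r)$, so there are $2dK$ cells. Give each cell a rate $\lambda_c\ge0$. While $A$ holds the policy $\pi$, the $2d$ cells $(x,\pi(x),r)$ are open and ring at their rates. When a cell rings, $A$ receives that triplet and updates its policy. The game stops at the $T$-th ring or at time $\bar\tau$, whichever comes first. The payoff $R\in[0,1]$ is the number of clicks divided by $T$.

Let $N_c$ be the number of rings of cell $c$, and $\tau_c$ the time for which it was open. Then
$$\tau_c\le\bar\tau,\qquad \sum_c\tau_c\le2d\bar\tau.\tag{2}$$
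The transcript consists of the seed and the times and cells of the rings. It has density $\prod_c\lambda_c^{N_c}e^{-\lambda_c\tau_c}$ with respect to a measure $\nu$ that does not depend on $\lambda$. Cells that were never open contribute a factor 1, here and below.

An environment corresponds to the rates $\lambda_{(x,a,r)}=\Pr_{\mathcal D}(x,\ \vec r[a]=r)$. The open rates then sum to 1, and the rings form an ordinary run of $A$. Hence
$$|\mathbb E_\lambda R-g_A(T,\mathcal D)|\le\Pr(\mathrm{Poi}(\bar\tau)<T)\le e^{-\eta^2T/3}.\tag{3}$$

**Jitter.** For $\lambda,h\ge0$ let $\mathrm{Jit}(\lambda,h)=|\sqrt\lambda+\sqrt h\,Z|^2$. For complex $s$ define
$$L_{s,\lambda}(\tau)=\frac1{1+s\tau}\exp\Big(-\frac{\lambda\tau}{1+s\tau}\Big),\qquad \ell_{s,\lambda}(N,\tau)=(-\partial_\tau)^NL_{s,\lambda}(\tau).$$
A Gaussian integral shows that $L_{h,\lambda}$ is the Laplace transform of $\lambda'=\mathrm{Jit}(\lambda,h)$. Thus $\ell_{h,\lambda}(N,\tau)=\mathbb E[\lambda'^Ne^{-\lambda'\tau}]$ is the likelihood of a jittered cell.

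Let $U\ge1$ satisfy $\Pr(U>t)=t^{-2}$ for $t\ge1$. For $\sigma>0$ and integers $Y\ge0$, put
$$q_{\sigma,\lambda}(N,\tau)=\mathbb E\,\ell_{\sigma U/\eta,\,\lambda}(N,\tau),\qquad \kappa_Y(\lambda')=\frac{m^{Y+1}}{Y!}\,\ell_{\beta-1/m,\,\lambda'}(Y,m).$$
The first is the likelihood under a jitter of random variance. The second is a signed density on $[0,\infty)$, used for resampling.

Finally, define $\Lambda$ by $e^{-\Lambda\beta}=\eta^{-2dK}\delta$, and set
$$f(w)=\int_0^1\log\Big(1+\frac wt\Big)dt\quad(\operatorname{Re}w>0),\qquad H(s)=\exp\Big(\Lambda s-pf\big(\gamma(s+2\alpha)\big)+pf(2\gamma\alpha)\Big).$$

> **Algorithm 1: Jitter Extrapolation (JEX).**
>
> *Input:* an algorithm $A$, datasets $S_1,\dots,S_M$, a horizon $T$ and a parameter $\eta$.
>
> For each window $i$, using independent randomness:
>
> 1. Draw $n'\sim\mathrm{Poi}(Km)$. If $n'>n$, set $X_i=0$ and go to the next window. Otherwise let $Y_c$ count cell $c$ among the first $n'$ records of $S_i$.
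> 2. Draw each $\lambda'_c$ from the density $|\kappa_{Y_c}|/\|\kappa_{Y_c}\|_1$. Set $W_1=\prod_c\|\kappa_{Y_c}\|_1\operatorname{sign}\kappa_{Y_c}(\lambda'_c)$.
> 3. Draw $y$ from the Cauchy law of scale $\alpha$ and put $s=-\alpha+\mathrm iy$. Set $W_2=\dfrac{|s|^2H(s+\beta)}{2\alpha(s+\beta)}$.
> 4. Play one game of $A$ with the rates $\mathrm{Jit}(\lambda'_c,|s|U_c/\eta)$, jittering the cells independently. Set $W_3=\prod_c\dfrac{\ell_{s,\lambda'_c}(N_c,\tau_c)}{q_{|s|,\lambda'_c}(N_c,\tau_c)}$.
> 5. Set $X_i=R\cdot\operatorname{Re}(W_1W_2W_3)$.
>
> *Output:* $\hat g=\frac1M\sum_iX_i$.

## 5. Theoretical analysis

### 5.1. A guarantee for every algorithm

**Theorem 1.** *For every algorithm $A$, all environments $\mathcal D_1,\dots,\mathcal D_M$, all $n\le T$ and all $\eta\in(0,\frac12]$, the output of JEX satisfies*
$$\big(\mathbb E(\hat g-\bar g)^2\big)^{1/2}\le\min\Big\{(eK)^{22d/\eta},\ (e/\eta)^{12dK}\Big\}\Big(M^{-1/2}+e^{-\eta^2n/2}\Big)^{\frac1\rho\left(\frac{1-\eta}{1+\eta}\right)^2}.$$

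Taking $\eta=\frac12$ gives result 1 of the introduction.

The proof uses three lemmas. Lemma 1 writes a complex jitter as a geometric combination of probability laws that do not depend on $s$. Lemma 2 deduces that one real jitter dominates it at all opening times at once, which handles adaptivity. Lemma 3 shows that the log gives access to the real jitter of variance $\beta$.

The identity in Lemma 1 is classical in quantum optics, where it describes displaced thermal states. The functions $\kappa_Y$ are the quasi-probability densities of number states (Cahill and Glauber, 1969). We prove what we need directly.

**Lemma 1.** *There are functions $\Pi_{k,N}\ge0$ on $[0,\infty)$, for $k,N\ge0$, with $\int_0^\infty\Pi_{k,N}=1$ and the following property. If $\tau>0$ and $v=s\tau$ satisfies $\operatorname{Re}v>-\frac12$, then*
$$\frac{\tau^N}{N!}\,\ell_{s,\lambda}(N,\tau)=\frac1{1+v}\sum_{k\ge0}\Big(\frac v{1+v}\Big)^k\,\Pi_{k,N}(\lambda\tau).$$

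*Proof.* Define real coefficients $b_{k,N}(u)$ by
$$\exp\Big(-\frac u2+\zeta\zeta'+\sqrt u\,(\zeta-\zeta')\Big)=\sum_{k,N}b_{k,N}(u)\frac{\zeta^k\zeta'^N}{\sqrt{k!\,N!}},$$
and let $\Pi_{k,N}=b_{k,N}^2$.

For $w,z\in[0,1)$, substitute $\zeta=\sqrt wZ$ and $\zeta'=\sqrt zZ'$, where $Z'$ is an independent copy of $Z$, and take the expected squared modulus. The monomials $Z^k/\sqrt{k!}$ are orthonormal. Integrating over $Z$ and then over $Z'$ gives
$$\sum_{k,N}\Pi_{k,N}(u)w^kz^N=e^{-u}\,\mathbb E\,e^{\,w|\sqrt zZ'+\sqrt u|^2-2\sqrt{uz}\operatorname{Re}Z'}=\frac1{1-wz}\exp\Big(-\frac{u(1-w)(1-z)}{1-wz}\Big).$$

The integral of the right side over $u$ is $1/((1-w)(1-z))$, so $\int\Pi_{k,N}=1$. Letting $z\uparrow1$ gives $\sum_N\Pi_{k,N}=1$. In particular $\Pi_{k,N}\le1$, and the identity extends to complex $|w|,|z|<1$.

Now take $u=\lambda\tau$ and $w=v/(1+v)$, which has modulus less than 1, and divide by $1+v$. The right side becomes $L_{s,\lambda}(\tau(1-z))$. Comparing the coefficients of $z^N$ proves the claim. ∎

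**Lemma 2.** *If $\operatorname{Re}s\ge-\alpha$, $|s|\le\sigma$ and $0<\tau\le\bar\tau$, then for all $N$ and $\lambda$,*
$$|\ell_{s,\lambda}(N,\tau)|\le(1+2\sigma\tau/\eta)^5\,q_{\sigma,\lambda}(N,\tau).$$

*Proof.* Put $v=s\tau$ and $t=\sigma\tau\ge|v|$. Since $|1+v|^2-|v|^2=1+2\operatorname{Re}v\ge\eta$,
$$\frac{|v|}{|1+v|-|v|}=\frac{|v|\,(|1+v|+|v|)}{1+2\operatorname{Re}v}\le\frac{t(1+2t)}\eta.$$
On the event $U\ge1+2t$, the number $v'=tU/\eta$ is therefore at least the left side. Equivalently, $v'/(1+v')\ge|v|/|1+v|$. Comparing the series of Lemma 1 term by term, on this event we have
$$|1+v|\,|\ell_{s,\lambda}|\le(1+v')\,\ell_{\sigma U/\eta,\lambda}.$$

The event has probability $(1+2t)^{-2}$, and the conditional mean of $U$ on it is $2(1+2t)$. Jensen's inequality gives
$$q_{\sigma,\lambda}\ge\frac{|1+v|\,|\ell_{s,\lambda}|}{(1+2t)^2\,\big(1+2t(1+2t)/\eta\big)}.$$
To conclude, use $1+2t(1+2t)/\eta\le(1+2t/\eta)^2$ and $|1+v|\ge\max(1-t,\frac12)\ge(1+2t)^{-1}$. ∎

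**Lemma 3.** *For every $Y$, $\|\kappa_Y\|_1\le1/\eta$. If $Y\sim\mathrm{Poi}(m\lambda)$, then $\mathbb E\kappa_Y$ is the density of $\mathrm{Jit}(\lambda,\beta)$.*

*Proof.* Apply Lemma 1 with $\tau=m$ and $v=\beta m-1=-(1-\eta)/2$. It gives $\|\kappa_Y\|_1\le1/(1+v-|v|)=1/\eta$.

For $|z|<1$ we have $\sum_Yz^Y\kappa_Y(\lambda')=mL_{\beta-1/m,\lambda'}(m(1-z))$. The Laplace transform of this function of $\lambda'$, at a point $u>0$, is
$$\big(1+\beta u-z(1+\beta u-u/m)\big)^{-1}.$$
Extracting the coefficient of $z^Y$,
$$\int_0^\infty e^{-u\lambda'}\kappa_Y(\lambda')\,d\lambda'=\frac1{1+\beta u}\Big(1-\frac u{m(1+\beta u)}\Big)^Y.$$
The mean of this expression under $\mathrm{Poi}(m\lambda)$ is $L_{\beta,\lambda}(u)$. Laplace transforms determine finite signed measures, so the claim follows. ∎

*Proof of Theorem 1.* Fix a window, with true rates $\lambda$.

*Step 1: performance as an analytic function.* For any rate vector $\lambda'$ and $\operatorname{Re}s\ge-\alpha$, define
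$$\Phi_{\lambda'}(s)=\int R\,\prod_c\ell_{s,\lambda'_c}(N_c,\tau_c)\,d\nu.$$
By (2), the average of the $\tau_c$ is at most $\bar\tau/K$. Lemma 2 and the AM–GM inequality give, for $|s|\le\sigma$,
$$\prod_c|\ell_{s,\lambda'_c}(N_c,\tau_c)|\le(1+\gamma\sigma)^{p-1}\prod_cq_{\sigma,\lambda'_c}(N_c,\tau_c).\tag{4}$$
The last product is a probability density for $\nu$, whatever $A$ is. Indeed, it is the density of a game played with the independent rates $\mathrm{Jit}(\lambda'_c,\sigma U_c/\eta)$.

By dominated convergence and Morera's theorem, $\Phi_{\lambda'}$ is continuous on $\operatorname{Re}s\ge-\alpha$ and holomorphic in the interior. Moreover,
$$|\Phi_{\lambda'}(s)|\le(1+\gamma|s|)^{p-1},\qquad \Phi_\lambda(0)=\mathbb E_\lambda R.\tag{5}$$

*Step 2: jitters add up.* Let $\operatorname{Re}s\ge-\alpha$ and $0<\tau\le\bar\tau$. Then $u=\tau/(1+s\tau)$ has positive real part, and
$$\mathbb E\,L_{s,\mathrm{Jit}(\lambda_c,\beta)}(\tau)=\frac{L_{\beta,\lambda_c}(u)}{1+s\tau}=L_{s+\beta,\lambda_c}(\tau).$$
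This holds, with a uniformly bounded integrand, in a complex neighbourhood of $\tau$. We may therefore differentiate in $\tau$, and the same identity holds for $\ell$. Fubini's theorem, justified by (4), gives
$$\mathbb E\,\Phi_{\mathrm{Jit}(\lambda,\beta)}(s)=\Phi_\lambda(s+\beta),\tag{6}$$
where the cells are jittered independently.

*Step 3: the mean of the estimator.* Let $X^\circ$ be the output for this window if the log were infinite, so that line 1 never aborts. The counts $Y_c$ are then independent $\mathrm{Poi}(m\lambda_c)$ variables.

Line 4 is importance sampling, so $\mathbb E[W_3R\mid Y,\lambda',s]=\Phi_{\lambda'}(s)$. By Lemma 3 and (6), $\mathbb E[W_1\Phi_{\lambda'}(s)\mid s]=\Phi_\lambda(s+\beta)$. The density of $y$ is $\alpha/(\pi|s|^2)$. Writing $G(s)=\Phi_\lambda(s)H(s)/s$, we obtain
$$\mathbb EX^\circ=\operatorname{Re}\frac1{2\pi}\int_{\mathbb R}G(\beta-\alpha+\mathrm iy)\,dy.$$

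*Step 4: the bias.* For $\operatorname{Re}w>0$,
$$\operatorname{Re}f(w)\ge\frac12\int_0^1\log\Big(1+\frac{|w|^2}{t^2}\Big)dt\ge\log(1+|w|).$$
For the second inequality, note that both sides vanish at $|w|=0$. The derivative of the larger side in $|w|$ is $\int_0^1\frac{|w|\,dt}{t^2+|w|^2}\ge\int_0^1\frac{|w|\,dt}{(t+|w|)^2}=\frac1{1+|w|}$.

Put $B=e^{pf(2\gamma\alpha)}/(2\gamma\alpha)$. For $\operatorname{Re}s\ge-\alpha$ we have $|s+2\alpha|\ge|s|$, so
$$|H(s)|\le2\gamma\alpha B\,e^{\Lambda\operatorname{Re}s}(1+\gamma|s|)^{-p}.\tag{7}$$
With (5), this gives $|G(s)|\le2\alpha B\,e^{\Lambda\operatorname{Re}s}/|s|^2$.

The residue theorem therefore applies to $G$ in the strip $-\alpha\le\operatorname{Re}s\le\beta-\alpha$. Its only singularity is at 0, with residue $\Phi_\lambda(0)$ because $H(0)=1$. The right edge contributes the integral of Step 3, and so
$$|\mathbb EX^\circ-\Phi_\lambda(0)|\le\frac1{2\pi}\int_{\mathbb R}|G(-\alpha+\mathrm iy)|\,dy\le Be^{-\Lambda\alpha}.\tag{8}$$

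*Step 5: the size of the weights.* Lemma 3 gives $|W_1|\le\eta^{-2dK}$, and (4) gives $|W_3|\le(1+\gamma|s|)^{p-1}$. Since $\theta\le\frac12$, we have $|s+\beta|\ge|s|$ when $\operatorname{Re}s=-\alpha$. By (7), $|W_2W_3|\le Be^{\Lambda(\beta-\alpha)}$. Both $|X^\circ|$ and $|X_i|$ are thus at most
$$V=\eta^{-2dK}Be^{\Lambda(\beta-\alpha)}=Be^{-\Lambda\alpha}/\delta.$$

Line 1 aborts with probability at most $e^{-\eta^2n/2}$, which adds at most $Ve^{-\eta^2n/2}$ to the bias. The windows are independent, so $\hat g$ has standard deviation at most $V/\sqrt M$. These two terms sum to $V\delta$. With (3) and (8),
$$\big(\mathbb E(\hat g-\bar g)^2\big)^{1/2}\le2B(\eta^{-2dK}\delta)^\theta+e^{-\eta^2T/3}\le(2B\eta^{-2d}+1)\,\delta^\theta,$$
where we used $\theta\le1/K\le\frac12$ and $n\le T$.

*Step 6: the constant.* Let $w=2\gamma\alpha=2(1-\eta)/(\eta K)$. Then $1/w\le K/2$, $1+w\le1/\eta$, and
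$$f(w)=\log(1+w)+w\log(1+1/w)\le\min\Big\{\frac{2\log(eK)}{\eta K},\ \log\frac e\eta\Big\}.$$
Since $p\le10.5\,dK$, we get $2B\le K\min\{(eK)^{21d/\eta},(e/\eta)^{10.5dK}\}$. Also $\eta^{-2d}\le\min\{e^{d/\eta},\eta^{-dK}\}$ and $K\le\min\{\frac12K^{d/\eta},e^{dK}\}$. Multiplying these bounds and adding 1 gives the stated constant. ∎

### 5.2. The exponent is optimal

**Theorem 2.** *There are absolute constants $c_1>0$ and $M_0$ with the following property. Fix $d$, $K$ and $M\ge M_0$. Let $T\to\infty$, with $n\le T$ and $KT/n$ tending to a finite limit, again written $\rho$. Then*
$$\frac{c_1}{(\log M)^2}\,M^{-\frac1{2\rho}}\ \le\ \liminf\mathcal R\ \le\ \limsup\mathcal R\ \le\ e\,(e\log M)^{12dK}\,M^{-\frac1{2\rho}}.$$
*The lower bound holds for the trial algorithm of Section 3, with $\eta=1/\log M$.*

Both of our lower bounds use Le Cam's method in the following form.

**Lemma 4.** *Draw the $M$ environments independently from one of two priors. Suppose the prior means of $g_A(T,\cdot)$ differ by at least $\Gamma$, and the two laws of $(S_1,\dots,S_M)$ are within total variation distance $\epsilon$. Then*
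$$\mathcal R\ge\frac{\Gamma-\epsilon}2\qquad\text{and}\qquad\mathcal R\ge\frac{\Gamma(1-\epsilon)-M^{-1/2}}2.$$

*Proof.* We may assume $\hat g\in[0,1]$. Its two means differ by at most $\epsilon$, while those of $\bar g$ differ by at least $\Gamma$. This gives the first bound.

For the second, let $g_0,g_1$ be the prior means. Integrating $|\hat g-g_0|+|\hat g-g_1|\ge\Gamma$ against the minimum of the two laws gives $\mathbb E_0|\hat g-g_0|+\mathbb E_1|\hat g-g_1|\ge\Gamma(1-\epsilon)$. Finally, $\mathbb E_b|\bar g-g_b|\le1/(2\sqrt M)$ for $b=0,1$. ∎

The priors for Theorem 2 differ by a fast oscillation. Sampling noise damps it, and the noise in the log has $\rho$ times the variance of the noise seen by the algorithm.

*Proof of Theorem 2.* Take $\eta=1/\log M$. The upper bound follows from Theorem 1, since $\big(\frac{1-\eta}{1+\eta}\big)^2\ge1-4\eta$ and $M^{2\eta/\rho}\le e$.

For the lower bound, use $A_\eta$ and the environments $\mathcal D_t$. Let $\sigma^2=\log M$. The two priors on $t$ have densities $1\pm\sin\omega t$ with respect to $N(0,\sigma^2)$, with $\omega$ chosen below.

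We use one Gaussian fact. Suppose $t\sim N(0,\sigma^2)$ and we observe $t+\sqrt v\,\xi$. The posterior of $t$ has variance $v^*=v\sigma^2/(v+\sigma^2)$. Its mean $\hat t$ has law $N(0,\sigma^2-v^*)$ and the sign of the observation, and
$$\mathbb E[\sin\omega t\mid\hat t\,]=e^{-\omega^2v^*/2}\sin\omega\hat t.\tag{9}$$
Let $v_1$ and $v_2$ be the values of $v^*$ for $v=1/(1-\eta)$ and $v=\rho$ respectively. Choose $\omega^2=\log(8M)/v_2$.

*The logs are close.* Let $N_1$ and $N_0$ count the clicks and non-clicks of action 1 in one log. For $|t|<\sqrt T$, the likelihood ratio of $\mathcal D_t$ to $\mathcal D_0$ is
$$(1+t/\sqrt T)^{N_1}(1-t/\sqrt T)^{N_0}.$$
Under $\mathcal D_0$, the pair $\big((N_1-N_0)/\sqrt T,\ (N_1+N_0)/T\big)$ converges in law to $(\xi/\sqrt\rho,\ 1/\rho)$. By Skorokhod's representation we may take the convergence to be almost sure. The likelihood ratio then converges, for every $t$, to $\exp(t\xi/\sqrt\rho-t^2/(2\rho))$. This is the likelihood ratio of the observation $t+\sqrt\rho\,\xi$.

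Apply Fatou's lemma to the integral over $t$, and then to the expectation under $\mathcal D_0$. The lower limit of the Hellinger affinity between the two laws of one log is at least the affinity for this Gaussian observation. By (9), the latter is
$$\mathbb E\sqrt{1-e^{-\omega^2v_2}\sin^2\omega\hat t}\ \ge\ 1-\frac1{8M}.$$
For $M$ logs the lower limit of the affinity is thus at least $7/8$. Since $\sqrt{1-(7/8)^2}<\frac12$, their total variation distance is eventually below $\frac12$.

*The values are far apart.* By (1), (9) and dominated convergence, the difference of the prior means tends to
$$\Gamma=\eta\,e^{-\omega^2v_1/2}\int_0^\infty\sin(\omega'u)\,\frac{e^{-u^2/2}}{\sqrt{2\pi}}\,du,\qquad \omega'=\omega\sqrt{\sigma^2-v_1}.$$
Integration by parts and the Riemann–Lebesgue lemma show that the integral is asymptotic to $1/(\sqrt{2\pi}\,\omega')$ as $\omega'\to\infty$.

We have $\omega^2=\log(8M)\,(1/\rho+1/\log M)$ and $v_1\le1/(1-\eta)$. As $M\to\infty$, uniformly in $\rho\ge2$,
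$$\omega'\to\infty,\qquad\omega'=O(\log M),\qquad\frac{\omega^2v_1}2\le\frac{\log M}{2\rho}+O(1).$$
Hence $\Gamma$ is at least a constant times $M^{-1/(2\rho)}(\log M)^{-2}$. This dominates $M^{-1/2}$ because $\rho\ge2$. The second bound of Lemma 4 concludes the proof. ∎

### 5.3. How much data is necessary

**Theorem 3.** *There are absolute constants $c_2>0$ and $\rho_0$ such that, whenever $T\ge256\,dK$, we have $\mathcal R\ge1/32$ in each of the following cases:*

*(a) $n\le\sqrt{dKT}/340$, for every $M$;*

*(b) $\rho\ge\rho_0$ and $\log M\le c_2\rho d$.*

Condition (a) can be written $n\le\rho d/340^2$, so this is result 3 of the introduction.

The proof hides one secret bit in the environment. The secret is shared among the context–action pairs by coset coding (Ozarow and Wyner, 1984), and each share is stored as the parity of a grid point. A live algorithm collects enough clicks to decode the secret. The logs reveal almost nothing about it.

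*Proof.* Let the contexts be uniform. Choose $1\le K'\le K-1$, to be fixed later, and let the actions above $K'$ never be clicked. Index the pairs $(x,a)$ with $a\le K'$ by $j=1,\dots,J$, where $J=dK'$. Put $k=\lfloor\sqrt{T/J}/8\rfloor\ge2$, so that
$$\frac T{144J}\le k^2\le\frac T{64J}.$$

*Step 1: storing one bit.* To store a bit $b$ in a pair, draw $\varphi$ uniformly from $\{(2l+b)\pi/k:0\le l<k\}$ and set its CTR to $\mu=\sin^2(\varphi/2)$. For an integer $l$, $\mathbb Ee^{\mathrm il\varphi}$ equals $(-1)^{bl/k}$ if $k$ divides $l$, and 0 otherwise. In particular $\mathbb E\mu=\frac12$.

Let $P_b^N$ be the resulting law of $N$ rewards of this pair, and let $\Delta_N=(P_0^N-P_1^N)/2$. For a statistic $\psi$ with $|\psi|\le1$, the function $F(\varphi)=\mathbb E[\psi\mid\varphi]$ is a trigonometric polynomial of degree at most $N$. At the complex angle $\varphi+\mathrm iy$ we have $|\mu|+|1-\mu|=\cosh y$, so $|F(\varphi+\mathrm iy)|\le e^{Ny^2/2}$.

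Shifting the contour by $|l|/N$ bounds the Fourier coefficients: $|\hat F(l)|\le e^{-l^2/(2N)}$. Since $\int\psi\,d\Delta_N=\sum_{l\text{ odd}}\hat F(lk)$ and $\|\Delta_N\|_1\le1$, we obtain
$$\Delta_N=0\ \text{ for }N<k,\qquad\|\Delta_N\|_1\le3e^{-k^2/(2N)}\ \text{ for }N\ge k.\tag{10}$$

*Step 2: reading one bit.* The angle $2\arcsin\sqrt\mu\in[0,\pi]$ is a multiple of $\pi/k$, and the multiple has parity $b$. Estimate the angle from the empirical CTR of $N$ rewards, and round it to the nearest multiple. An error requires a deviation of at least $\pi/(2k)$.

Two Bernoulli laws whose angles differ by $\pi/(2k)$ have Hellinger affinity $\cos(\pi/(4k))$. Their Kullback–Leibler divergence is therefore at least $-2\log\cos(\pi/(4k))\ge1/(2k^2)$. By Chernoff's bound, the error probability is at most $2e^{-N/(2k^2)}$. When $N\sim\mathrm{Bin}(\lfloor T/2\rfloor,1/J)$, it is at most
$$2\exp\Big(-\frac{\lfloor T/2\rfloor}J\big(1-e^{-1/(2k^2)}\big)\Big)\le2e^{-T/(9k^2J)}\le2e^{-64/9}<\frac1{320}.\tag{11}$$

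*Step 3: the code.* There are a subspace $\mathcal C\subset\mathbb F_2^J$ and a vector $u$ such that every word in
$$u+\mathcal C\qquad\text{and in}\qquad\mathcal W=\{w\in\mathcal C^\perp:\langle w,u\rangle=1\}$$
has weight greater than $J/20$.

To see this, draw $u$ and $\lfloor J/2\rfloor$ generators of $\mathcal C$ uniformly and independently. Let $Q\le2^{0.29J}$ be the number of words of weight at most $J/20$. The probability of failure is at most
$$Q\,2^{\lfloor J/2\rfloor-J}+(Q-1)\,2^{-\lfloor J/2\rfloor-1}.$$
For $J<20$ we have $Q=1$, and this is at most $\frac12$. For $J\ge20$ it is at most $2\cdot2^{-0.21J}<1$.

Under prior $b\in\{0,1\}$, draw a uniform word of $bu+\mathcal C$. Store its $J$ bits independently, as in Step 1.

*Step 4: the algorithm.* For $\lfloor T/2\rfloor$ steps, $A$ plays uniformly among the first $K'$ actions. It then reads the $J$ bits and guesses $b$ from the nearer coset. For the remaining steps it plays action 1 if its guess is 1, and action $K$ otherwise.

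The guess is right if at most $J/40$ bits are misread. By (11) and Markov's inequality, it is wrong with probability at most $\frac18$. The first phase has mean CTR $\frac12$ under both priors. The second has mean CTR at most $\frac18$ under prior 0 and at least $\frac38$ under prior 1. Hence we may take $\Gamma=\frac18$ in Lemma 4.

*Step 5: one log.* Condition on its contexts and actions, whose law is the same in all these environments. Let $N_j$ be the number of records of pair $j$, and let $n'=\sum_jN_j$. Given the stored bits $(b_j)$, the rewards have law
$$\bigotimes_j\Big(\tfrac12\big(P_0^{N_j}+P_1^{N_j}\big)+(-1)^{b_j}\Delta_{N_j}\Big).$$
Expand this product, indexing each term by the set $w$ of pairs that contribute a factor $\Delta$. Averaging over $bu+\mathcal C$ removes the terms with $w\notin\mathcal C^\perp$. The terms with $\langle w,u\rangle=0$ are the same under both priors. The conditional total variation distance is therefore at most
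$$\sum_{w\in\mathcal W}\ \prod_{j\in w}\|\Delta_{N_j}\|_1.\tag{12}$$

*Case (a).* Take $K'=K-1\ge K/2$. Then $n'\le n\le\sqrt{TJ}/240\le kJ/20$. Every $w\in\mathcal W$ has more than $J/20$ elements, so it contains a pair with $N_j<k$. By (10), the sum (12) vanishes, and the logs have the same law under both priors. Lemma 4 gives $\mathcal R\ge\frac1{16}$.

*Case (b).* Let $c_0=1/115200$. By (10), the inequality $\sum_{j\in w}1/N_j\ge|w|^2/n'$ and the bound $\sum_w3^{|w|}\le4^J$, the sum (12) is at most
$$4^J\exp(-c_0TJ/n').$$
Take $K'=\min(K-1,\lfloor c_0\rho/6\rfloor)$, which is at least 1 when $\rho_0$ is large. Then $4^J\le e^{c_0\rho d/4}$. The variable $n'$ is binomial with mean $TK'/\rho$. On the event $n'\le2TK'/\rho$, the sum (12) is at most $e^{-c_0\rho d/4}$.

If $K'=K-1$, this event is certain. Otherwise $K'\ge c_0\rho/12$ and $T\ge256\,dK\ge42\,c_0\rho d$. By Chernoff's bound, the event then fails with probability at most
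$$e^{-TK'/(3\rho)}\le e^{-c_0T/36}\le e^{-c_0^2\rho d}.$$

The laws of $M$ logs are thus within distance $2Me^{-c_0^2\rho d}$. With $c_2=c_0^2/2$ and $\rho_0$ large, this is at most $\frac1{16}$. Lemma 4 gives $\mathcal R\ge\frac1{32}$. ∎

*Remark 1 (risk assessment).* Nicol et al. also sought the distribution of the CTR and a measure of the quality of the estimate. The proof of Theorem 1 uses only that $R\in[0,1]$. Replacing $R$ by $\mathbf 1\{R\le t\}$ estimates, with the same bound, the probability that the CTR of a randomly chosen window is at most $t$.

The $X_i$ are also independent and bounded by the known number $V$. By Hoeffding's inequality, with probability at least $1-2e^{-z^2/2}$ the error is at most $1+z$ times the bound of Theorem 1. This is a finite-sample confidence interval for any learning algorithm.

*Remark 2 (assumptions).* A restriction on the contexts is needed. The error $\mathcal R$ is nondecreasing in $d$, since contexts can be left unused. Take $n=T\ge256K$ and $K\ge\rho_0$. Theorem 3(b) then shows that any context space with at least $T/(256K)$ elements requires $e^{\Omega(T)}$ windows.

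The restart in each window is part of our model. Theorem 1 and its proof allow a different algorithm in each window. They do not cover an algorithm that carries its own history from one window to the next.

## 6. Conclusion

Additional windows do remove time acceleration, for every learning algorithm, even when the windows have nothing in common. Each window needs only about $\sqrt{dKT}$ records. With full-length logs, the number of windows needed does not grow with the horizon.

The cost appears in the exponent. Where a fixed policy is evaluated at rate $M^{-1/2}$, a learning algorithm is evaluated in the worst case at rate $M^{-1/(2K)}$. For large $K$, constant accuracy requires between $e^{\Omega(dK)}$ and $e^{O(dK\log K)}$ long windows. These lower bounds apply to every evaluator. They give rigorous support to the practical pessimism of Nicol et al. when there are tens of items, and show that a faster method must use properties of the algorithm or relations between windows.

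Two logarithmic gaps remain: the factor $\log K$ between Theorems 1 and 3, and the power of $\log M$ in Theorem 2. We have not optimized the constants or tested JEX on data.
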